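\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the Efron--Stein inequality\\ for exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baslingker and Vir\'ag extended the Efron--Stein inequality to independent exchangeable pairs. We prove their theorem in a few lines: when the coordinates are replaced one by one, a single swap shows that each increment has nonpositive inner product with the sum of the earlier ones. The proof uses no Fourier expansion, conditioning or truncation, and it gives the exact deficit when the increments are square integrable. It also allows one of the pairs to be merely identically distributed.
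\end{abstract}

\section{Introduction}

The inequality of \citet{ES} and \citet{St} compares two ways of resampling the independent inputs of a function. In mean square, the effect of resampling all of them is at most the sum of the effects of resampling each. The main theorem of \citet{BV} says that the old value \(X_i\) and the new value \(Y_i\) need not be independent of each other. It is enough that different pairs are independent and that each pair is exchangeable, meaning that \((X_i,Y_i)\) and \((Y_i,X_i)\) have the same law.

This note gives a direct proof of that theorem in full generality (Theorem~\ref{t:main}). The second moment of a martingale grows additively because each increment is orthogonal to the sum of the earlier ones. For an upper bound it suffices that this inner product be nonpositive, and we show that exchangeability forces this sign.

The same proof gives the best constant when a given number of the pairs are only identically distributed (Proposition~\ref{p:some}). A variant treats identically distributed pairs with finite supports (Theorem~\ref{t:finite}). Neither result is needed for Theorem~\ref{t:main}.

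The proof of Baslingker and Vir\'ag has three stages: a Fourier computation on \(\{-1,1\}^n\), a reduction to the cube by conditioning on the unordered pairs, and a truncation. Two older arguments can also be adapted to give their theorem.

The first is due to \citet{En}, whose inequality between the diagonals and edges of a cube is the case \(Y_i=-X_i\in\{-1,1\}\). It is proved by induction on the dimension from the quadrilateral inequality. To reach general pairs, one applies it to the \(2^n\) values of the function obtained by choosing one member of each pair, and then identifies the laws of the edges and diagonals.

The second, and the closest to ours, is the derivation of the classical inequality from the variance formula of \citet{Ch}; see \citet[Section 2.4]{Mau} and \citet[Lemma 1]{BLZ}. In the notation below, it rewrites \(E(Z_n-Z_0)^2\) as \(2E[Z_0(Z_0-Z_n)]\), telescopes, swaps \(X_i\) with \(Y_i\) in the \(i\)th term, and applies Cauchy--Schwarz. For exchangeable pairs a truncation must be added, since \(E[Z_0(Z_0-Z_n)]\) can be undefined even when all the increments are bounded.

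We borrow Chatterjee's swap, but apply it to the product of an increment with the sum of the earlier increments. Only differences then appear, which removes both the initial rewriting and the truncation, and there is no cube to pass through. This simplification is the contribution of the note.

\begin{theorem}[{\citealp[Theorem 2]{BV}}]\label{t:main}
Suppose that the pairs \((X_1,Y_1),\ldots,(X_n,Y_n)\) are independent and that each is exchangeable. For a measurable real function \(f\) and \(0\le i\le n\), put \(Z_i=f(X_1,\ldots,X_i,Y_{i+1},\ldots,Y_n)\). Then
\begin{equation}\label{e:main}
E(Z_n-Z_0)^2\le\sum_{i=1}^nE(Z_i-Z_{i-1})^2.
\end{equation}
\end{theorem}

No integrability is assumed, and the variables may take values in arbitrary measurable spaces. The hypotheses enter only through the fact that swapping the two members of any pair preserves the joint law of all \(2n\) variables.

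\begin{proof}
We may assume that the right side is finite, so that all differences \(Z_j-Z_l\) are square integrable. Fix \(i\) and put
\[
S=Z_{i-1}-Z_0,\qquad D=Z_i-Z_{i-1},\qquad
D'=f(Y_1,\ldots,Y_{i-1},X_i,Y_{i+1},\ldots,Y_n)-Z_0 .
\]
Swapping the first \(i-1\) pairs turns \(D\) into \(D'\), so these have the same law. Swapping the \(i\)th pair interchanges \(Z_{i-1}\) with \(Z_i\) and sends \(Z_0\) to \(Z_0+D'\), so it turns \(SD\) into \(-(S+D-D')D\). Equating the expectations of these two products gives
\begin{equation}\label{e:key}
2E[SD]=E[DD']-ED^2=-\tfrac12E(D-D')^2\le0 .
\end{equation}
Hence \(E(S+D)^2\le ES^2+ED^2\), that is,
\begin{equation}\label{e:step}
E(Z_i-Z_0)^2-E(Z_{i-1}-Z_0)^2\le E(Z_i-Z_{i-1})^2 .
\end{equation}
Sum over \(i\).
\end{proof}

From now on write \(D_i,D_i'\) for \(D,D'\). If the right side of \eqref{e:main} is finite, then keeping the square in \eqref{e:key} gives the identity
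\[
E(Z_n-Z_0)^2=\sum_{i=1}^nED_i^2-\frac12\sum_{i=1}^nE(D_i-D_i')^2 .
\]
In that case equality holds in \eqref{e:main} exactly when \(D_i=D_i'\) almost surely for every \(i\). For independent copies, the deficit has been studied through iterated differences by \citet{Mau} and \citet{BH}, among others. The link with Enflo's argument is also visible here: \eqref{e:key} is equivalent to the expectation of Euler's quadrilateral identity for the four points \(Z_0,Z_{i-1},Z_i,Z_0+D_i'\).

Step \(i\) of the proof needs exchangeability of the \(i\)th pair only. Indeed, suppose just that the pairs are independent and \(X_j\stackrel d=Y_j\) for all \(j\). Then \((X_1,\ldots,X_{i-1})\) and \((Y_1,\ldots,Y_{i-1})\) have the same law, and each is independent of the remaining pairs. So we still have
\begin{equation}\label{e:law}
D_i\stackrel d=D_i'.
\end{equation}
This leads to the following extension.

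\begin{proposition}\label{p:some}
Suppose that the pairs \((X_i,Y_i)\) are independent, that \(X_i\stackrel d=Y_i\) for all \(i\), and that the pairs are exchangeable outside a set \(R\) of \(r\ge1\) indices. Then for every measurable real \(f\),
\[
E(Z_n-Z_0)^2\le r\sum_{i\in R}ED_i^2+\sum_{i\notin R}ED_i^2 ,
\]
and the factor \(r\) cannot be lowered. In particular, \eqref{e:main} holds when \(r=1\).
\end{proposition}

\begin{proof}
By \eqref{e:law}, neither side depends on the order in which the coordinates are replaced, so we may take \(R=\{1,\ldots,r\}\). We may also assume that the right side is finite. Cauchy--Schwarz gives \(E(Z_r-Z_0)^2\le r\sum_{i\le r}ED_i^2\). Add to this the inequalities \eqref{e:step} for \(i>r\).

For sharpness we use the example of \citet[Proposition 3]{BV}. For \(i\in R\), take \(X_i\) uniform on \(\mathbb R/2\pi\mathbb Z\) and \(Y_i=X_i+2\epsilon\), and let \(f(x)=\sin\sum_{i\in R}x_i\). The left side is \(2\sin^2(r\epsilon)\), while the two sums on the right are \(2r\sin^2\epsilon\) and \(0\). Let \(\epsilon\to0\).
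\end{proof}

\section*{Finite supports}

If an identically distributed pair takes finitely many values, its law is a mixture of cycles. This is a standard fact (see \citealp{GV}), which Baslingker and Vir\'ag combine with Fourier analysis on products of cyclic groups. When the coordinates are handled one at a time, an elementary estimate on a single cycle can take the place of the swap. Estimates of this type are known for Markov chains as sector conditions; compare \citet{Mat}.

\begin{lemma}\label{l:cycle}
Let \(X\stackrel d=Y\) take at most \(k\) values, and write \(\Delta g=g(X)-g(Y)\). For all real functions \(g,h\) on the set of values,
\[
-2E[h(Y)\Delta g]\le\frac k4\bigl(E(\Delta g)^2+E(\Delta h)^2\bigr).
\]
\end{lemma}

\begin{proof}
Give the directed edge \(y\to x\) the mass \(P(Y=y,X=x)\). Incoming and outgoing mass agree at every vertex, so by following edges of positive mass we find a simple directed cycle, possibly a loop. Subtract the smallest mass on this cycle from each of its edges. This keeps the balance and removes at least one edge. Repeating, we write the law of \((Y,X)\) as a mixture of uniform laws on the edges of simple cycles. The claim is linear in the law, so we may assume that \((Y,X)\) is a uniform edge of one cycle, of length \(m\le k\).

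Let \(a\) and \(b\) be the minimum and maximum of \(h\) on the cycle, and put \(c=(a+b)/2\). In one turn around the cycle, \(h\) goes from \(a\) to \(b\) and back. Thus \(2(b-a)\le mE|\Delta h|\), and so \(|h(Y)-c|\le\frac m4E|\Delta h|\). Since \(E\Delta g=0\),
\[
-2E[h(Y)\Delta g]=-2E[(h(Y)-c)\Delta g]\le\frac m2E|\Delta h|\,E|\Delta g|
\le\frac m4\bigl(E(\Delta g)^2+E(\Delta h)^2\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:finite}
Suppose that the pairs \((X_i,Y_i)\) are independent and that \(X_i\stackrel d=Y_i\) takes at most \(k_i\) values. Then for every measurable real \(f\),
\[
E(Z_n-Z_0)^2\le\sum_{i=1}^n\frac{k_i}2\,E(Z_i-Z_{i-1})^2 .
\]
\end{theorem}

\begin{proof}
All the variables take finitely many values, so all expectations are finite. Fix \(i\), condition on the other pairs, and apply Lemma~\ref{l:cycle} to \((X_i,Y_i)\) with
\begin{align*}
g(x)&=f(X_1,\ldots,X_{i-1},x,Y_{i+1},\ldots,Y_n),\\
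h(x)&=f(Y_1,\ldots,Y_{i-1},x,Y_{i+1},\ldots,Y_n).
\end{align*}
Here \(h(Y_i)=Z_0\), \(\Delta g=D_i\) and \(\Delta h=D_i'\). Taking expectations and using \eqref{e:law}, we get \(-2E[Z_0D_i]\le\frac{k_i}2ED_i^2\). Since \(Z_i\) and \(Z_{i-1}\) have the same law,
\[
E(Z_i-Z_0)^2-E(Z_{i-1}-Z_0)^2=-2E[Z_0D_i]\le\frac{k_i}2ED_i^2 .
\]
Sum over \(i\).
\end{proof}

\begin{remark}
Theorem~\ref{t:finite} implies the explicit bound \(\max_ik_i/2\) of \citet[Theorem 5]{BV}, and it charges each coordinate only for its own support. That theorem also provides a trigonometric constant \(\rho(k)\), which can be smaller than \(\max_ik_i/2\). We do not reprove that refinement.
\end{remark}

\end{document}
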